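\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\id}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\ORA}{\textsf{ORACLE}}
\DeclareMathOperator{\Tr}{Tr}

\title{The Oracle Complexity of Primal-Dual Symmetric Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual framework of Zheng, Varvitsiotis, Tan and Lin tests a guess for the value of a symmetric cone program with $O(\gamma^{-2}\ln r)$ oracle calls. Here $r$ is the rank of the cone and $\gamma$ is the accuracy relative to the width of the oracle. We lower this count, with the same oracle and the same assumptions, and show that the new count is optimal for every cone. If the cone has dimension $N$ and the squared ranks of its simple factors sum to $\nu$, the worst-case number of calls is
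\[
\Theta\Big(\min\{N,\gamma^{-2}\}\,\ln\big(2+\nu\gamma^2+\tfrac1{N\gamma^2}\big)\Big)
\]
for all $\gamma$ below an absolute constant. The upper bound is deterministic, and the lower bound holds for randomized algorithms. We also give a refinement for programs with few constraints, which is optimal for linear and second-order cone programs with any number of constraints. Our bound saves a factor of up to $\ln r$ over the better of multiplicative weights and the center-of-gravity method.
\end{abstract}

\section{Introduction}

A \emph{symmetric cone program} (SCP) optimizes a linear function over an affine slice of a self-dual homogeneous cone. We work with primal/dual pairs
\begin{equation}\tag{SCP}\label{scp}
\begin{aligned}
\max\quad& c\bullet x+c'\bullet x'\\
\text{s.t.}\quad& a_j\bullet x+a_j'\bullet x'=b_j\quad\forall j\in[m]\\
& x\in\cK,\ x'\in\cK'
\end{aligned}
\qquad\quad
\begin{aligned}
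\min\quad& b^Ty\\
\text{s.t.}\quad&\textstyle\sum_j a_jy_j\succeq_{\cK}c\\
&\textstyle\sum_j a'_jy_j\succeq_{\cK'}c'
\end{aligned}
\end{equation}
over symmetric cones $\cK$ and $\cK'$. Linear programs (LPs), second-order cone programs (SOCPs) and semidefinite programs (SDPs) all have this form.

Zheng, Varvitsiotis, Tan and Lin \cite{ZVTL} carried the Arora--Kale method \cite{AK} over to SCPs. Their algorithm replaces the dual constraint over $\cK$ by one halfspace and passes the relaxed problem to an \ORA{}. Let $\alpha$ be a guess for the optimum, $\eps$ the relative error, $R$ a bound on the primal trace and $\rho$ the width of the \ORA{}, and put
\[
\gamma=\frac{\eps\alpha}{R\rho}.
\]
Their main theorem says that $\lceil4\gamma^{-2}\ln r\rceil$ calls suffice to test the guess, where $r$ is the rank of $\cK$. If $a_1,\dots,a_m,c$ lie in a space of dimension $d$, the classical center-of-gravity method (see \cite{NY}) needs $O(d\ln(2/\gamma))$ calls. To our knowledge, the smaller of these two is the best bound known for this \ORA{} over general symmetric cones. We ask:
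\begin{center}
\emph{For a given symmetric cone, how many calls does the primal-dual framework need?}
\end{center}

The rank alone does not determine the answer. Let $N$ be the dimension of $\cK$, let $r_1,r_2,\dots$ be the ranks of its simple factors, and set $\nu=\sum_ir_i^2$. Define
\begin{equation}\label{T}
\TT(\nu,d,\gamma)=d\,\ln\Big(1+\frac{\Lambda}{d\gamma^2}\Big),
\qquad
\Lambda=\min\Big\{d,\ \ln\Big(2+\nu\gamma^2+\frac\nu d\Big)\Big\}.
\end{equation}
In Section~\ref{sec:alg} we prove that $O(\TT(\nu,d,\gamma))$ calls suffice. Since $\Lambda\le d$ and $\nu\le r^2$, this implies both earlier bounds up to constants, and it can be smaller than both. For an LP with $r=d=\gamma^{-2}$, for instance, both earlier bounds are of order $r\ln r$ and ours is $O(r)$. For a product of $n$ second-order cones, the factor $\ln n$ disappears as soon as $\gamma\le n^{-1/2}$.

In Section~\ref{sec:lower} we prove that $\Omega(\TT(\min\{\nu,r+d\},d,\gamma))$ calls are necessary for every cone and every $\gamma\le1/640$. The bounds match for all LPs and SOCPs. They also match for every cone when the number of constraints is unrestricted ($d=N$), which gives the formula in the abstract. So the gain over earlier work is logarithmic, and no larger gain is possible in these cases. Section~\ref{sec:app} works out examples. All our results count \ORA{} calls. The computation between two calls is much heavier than a multiplicative weights step.

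Multiplicative weights pays $\ln r$ because its starting point can be that far from the solution in relative entropy. Our algorithm runs entropic minimization from a continuum of starting points and averages the results under a log-concave weight. The individual minimizers need not have a log-concave distribution, so Gr\"unbaum's inequality \cite{Gru} does not apply to them. The key step, Lemma~\ref{lem:depth}, recovers that inequality up to a small margin.

{\bf Related work.}
Oracle-based methods of this kind were developed for LPs in \cite{PST} and for SDPs in \cite{AK}, and \cite{ZVTL} relies on the symmetric cone multiplicative weights update of \cite{CLPV}. Faster rates in $\gamma$ are known for symmetric cone games \cite{BLLV} and matrix games \cite{KOS}. Those algorithms control both players, which the \ORA{} does not allow.

Klein and Young \cite{KY} showed that multiplicative weights is optimal over the orthant, roughly when $\gamma^{-2}\ll\sqrt r$. Oracle lower bounds for convex minimization over $\ell_p$-balls appear in \cite{NY,BGP}. The recent papers \cite{BGMM,MG} give rates for $\ell_p/\ell_q$ geometries up to logarithmic factors, and \cite{All} studies the Euclidean case across all dimensions.

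Factors such as $\ln(2+r\gamma^2)$ are familiar from discrepancy theory. In \cite{GLM,RR} they bound the support of a convex combination that is sparsified after it has been found, which saves no oracle calls. The idea of lowering the relative entropy by allowing many starting points is due to Dadush, Jiang and Reis \cite{DJR}, who use finite nets to prove partial coloring bounds. We replace the net by a log-concave measure, so that all runs can share one query. Our lower bound uses the shattered trees of online learning \cite{RST}, which were studied for density matrices in \cite{ACHKN} and related to first-order complexity in \cite{BGMM}.

\section{Preliminaries}

All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

\subsection{Symmetric cones and Euclidean Jordan algebras}

The facts in this subsection are standard \cite{FK}. The cone $\cK$ is the cone of squares of a Euclidean Jordan algebra $\cJ$ of rank $r$ and dimension $N$, with identity $\id$ and inner product $x\bullet y=\Tr(x\circ y)$. Each element has $r$ eigenvalues. Their $\ell_1$ and $\ell_\infty$ norms define dual norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ on $\cJ$. We write $\cD=\{p\in\cK:\Tr p=1\}$, so that $\lambda_{\min}(x)=\min_{p\in\cD}x\bullet p$.

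The algebra is a direct sum of simple factors $\cJ_i$, with ranks $r_i$ and identities $\id_i$.
\begin{itemize}
\item A factor of rank one is $\R$.
\item A factor of rank two corresponds to a second-order cone. Its traceless elements form a Euclidean space in which $x\circ y=\langle x,y\rangle\id_i$, and such an $x$ has eigenvalues $\pm\langle x,x\rangle^{1/2}$.
\item A factor of rank at least three consists of the Hermitian $r_i\times r_i$ matrices over the reals, the complex numbers, the quaternions or (only for $r_i=3$) the octonions. It contains the real symmetric matrices. Its dimension is at most $3r_i^2$, and at most $2r_i^2$ if $r_i\ge4$.
\end{itemize}
Since $\dim\cJ_i\ge r_i(r_i+1)/2$, the parameter $\nu=\sum_ir_i^2$ satisfies $r\le\nu\le\min\{r^2,2N\}$.

\subsection{Relative entropy}

Let $\cJ_0\subseteq\cJ$ be obtained by replacing each factor of rank at most three by the line $\R\id_i$. Its dimension $n_0$ is at most $2\nu$. Let $\cK_0=\cJ_0\cap\operatorname{int}\cK$, and let $\Pi$ be the orthogonal projection onto $\cJ_0$. On a factor of rank at most three, $\Pi$ sends $p_i$ to $(\Tr p_i/r_i)\id_i$. Hence $\Pi$ preserves the trace and maps $\cK$ into $\cK$. For $p\in\cD$ and $q\in\cK_0$, define
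\[
H(p\|q)=\Tr(p\circ\ln p)-p\bullet\ln q .
\]
We do not normalize $q$, and $H(p\|tq)=H(p\|q)-\ln t$.

A function $f$ is \emph{$\lambda$-strongly convex} in a norm if, for all $x,y$ and $t\in[0,1]$,
\[
f((1-t)x+ty)\le(1-t)f(x)+tf(y)-\tfrac\lambda2t(1-t)\|x-y\|^2 .
\]
If $x$ minimizes such a function, then $f(y)\ge f(x)+\frac\lambda2\|x-y\|^2$ for all $y$.

\begin{lemma}\label{lem:H}
\begin{enumerate}
\item[(a)] $H$ is jointly convex on $\cD\times\cK_0$.
\item[(b)] $H(\cdot\|q)$ is $1$-strongly convex in $\|\cdot\|_1$, and its minimum over $\cD$ is $-\ln\Tr q$.
\item[(c)] If $q'\succeq_\cK q$, then $H(p\|q')\le H(p\|q)$.
\item[(d)] If $q\succeq_\cK t\,\Pi p$ with $t>0$, then $H(p\|q)\le\ln(3/t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorem 7]{BLLV}, the Bregman divergence of $\phi(p)=\Tr(p\circ\ln p)$ between relative interior points $p,p'$ of $\cD$ is at least $\frac12\|p-p'\|_1^2$. This and continuity give (b), the minimizer being $q/\Tr q$.

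The other parts can be checked factor by factor. For (d) we show that factor $i$ contributes at most $\ln(3/t)\Tr p_i$.

If $r_i\le3$, then $q_i=s\id_i$ and the contribution is $s\phi(p_i/s)$. This is the perspective of $\phi$, which is convex on the cone \cite{Baes}, and it is nonincreasing in $s$. In (d), every eigenvalue of $p_i$ is at most $\Tr p_i\le3s/t$, which gives the bound.

If $r_i\ge4$, we may work with complex Hermitian matrices, since the complex representation of quaternionic matrices only doubles all traces. Then (a) is the joint convexity of quantum relative entropy \cite{Lin}, and (c) is the operator monotonicity of the logarithm. For (d), monotonicity gives $\ln(q_i+t\eta I)\succeq(\ln t)I+\ln(p_i+\eta I)$. Take the inner product with $p_i$ and let $\eta\downarrow0$.
\end{proof}

\subsection{Log-concave measures}

We use three facts.
\begin{enumerate}
\item[(F1)] Integrating a log-concave function over some of its variables leaves a log-concave function \cite{Pre}.
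\item[(F2)] A log-concave density on $\R$ with standard deviation $s$ is bounded by $1/s$ \cite[Lemma 5.5]{LV}.
\item[(F3)] If $q\in\cK_0$ has density proportional to $e^{-\Tr q}f(q)$, where $f$ is homogeneous of degree $s\ge0$, then $\E\Tr q=n_0+s$. Indeed, in polar coordinates $\Tr q$ has density proportional to $t^{n_0+s-1}e^{-t}$.
\end{enumerate}

\section{Primal-dual meta algorithm with fewer oracle calls}\label{sec:alg}

We adopt the setting of \cite{ZVTL}. The two programs in \eqref{scp} share the value $\OPT$, which the dual attains, and
\begin{equation}\label{ass}
a_m=\id,\qquad a_m'\in\cK',\qquad b_m=R>0 .
\end{equation}
Let $\cC=\{y:\sum_ja_j'y_j\succeq_{\cK'}c'\}$. Given $\alpha,\eps>0$, the \emph{$\alpha$-feasibility test problem} ($\alpha$-FTP) is either to conclude correctly that $\OPT>\alpha$, or to find a dual feasible point of value at most $(1+\eps)\alpha$. On input $p\in\cD$, the \ORA{} returns some $y$ with
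\[
\textstyle(\sum_ja_jy_j-c)\bullet p\ge0,\qquad b^Ty\le\alpha,\qquad y\in\cC,
\]
or reports that no such $y$ exists. It has \emph{width} $\rho$ if all its answers satisfy $\|\sum_ja_jy_j-c\|_\infty\le\rho$. We assume that $\gamma=\eps\alpha/(R\rho)\le1$, since otherwise one call suffices.

Let $V\subseteq\cJ$ be any subspace containing $a_1,\dots,a_m,c$, and let $d=\dim V$. One can always take $d=\min\{m+1,N\}$ or $d=N$. Note that $\id\in V$. Let $P$ be the orthogonal projection onto $V$, and set
\[
\|x\|_V=\max\{g\bullet x:\ g\in V,\ \|g\|_\infty\le1\}.
\]
This is a norm on $V$, and $\|x\|_V=\|Px\|_V\le\|x\|_1$ for all $x\in\cJ$. Throughout this section,
\[
\beta=\gamma/2,\qquad\lambda=64/\beta^2 .
\]

The algorithm maintains a convex function $G:\R^n\times V\to\R\cup\{+\infty\}$. We minimize over its second argument and integrate over its first:
\[
U(\omega)=\min_zG(\omega,z),\quad
z(\omega)=\arg\min_zG(\omega,z),\quad
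Z=\int e^{-U(\omega)}d\omega,\quad
d\mu=\frac{e^{-U}d\omega}{Z}.
\]
We call $G$ a \emph{potential} if it meets three conditions:
\begin{itemize}
\item it is infinite whenever $z$ lies outside some fixed bounded set;
\item each $G(\omega,\cdot)$ is lower semicontinuous and $\lambda$-strongly convex in $\|\cdot\|_V$;
\item $0<Z<\infty$.
\end{itemize}
The \emph{center} of a potential is $\bar z=\E_\mu z(\omega)$. Adding a finite convex function of $z$ to a potential gives another potential. For a sequence $G_t$ we write $U_t$, $Z_t$, $\mu_t$.

\begin{center}
\fbox{\begin{minipage}{.93\linewidth}
{\bf Meta-algorithm for $\alpha$-FTP}, given a potential $G_0$ and a horizon $T$

\medskip
For $t=1,\dots,T$:
\begin{enumerate}
\item Choose $z_t\in V$ within $\|\cdot\|_V$-distance $\beta/25$ of the center of $G_{t-1}$. Let $p_t$ minimize $\|z_t-p\|_V$ over $p\in\cD$.
\item If $\|z_t-p_t\|_V>\beta$, choose $g_t\in V$ with $\|g_t\|_\infty\le1$ and $g_t\bullet(z_t-p)\ge\beta$ for all $p\in\cD$.
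\item Otherwise call the \ORA{} on $p_t$. If it finds no point, report $\OPT>\alpha$ and stop. If it returns $y^{(t)}$, set $g_t=\frac1\rho(\sum_ja_jy_j^{(t)}-c)$.
\item Set $G_t(\omega,z)=G_{t-1}(\omega,z)+\ell_t(z)$, where $\ell_t(z)=\max\{0,\,1+g_t\bullet(z-z_t)/\beta\}$.
\end{enumerate}
Let $\bar y$ maximize $\lambda_{\min}(\sum_ja_jy_j-c)$ over the convex hull of the \ORA{}'s answers. Output $\tilde y=(\bar y_1,\dots,\bar y_{m-1},\bar y_m+\eps\alpha/R)$.
\end{minipage}}
\end{center}
The element $g_t$ in step 2 exists by the minimax theorem.

\medskip\noindent{\bf Progress in one iteration.}
We first show that a constant fraction of the minimizers lies near or beyond any hyperplane through the center. The proof adapts the well-known derivation of Gr\"unbaum's inequality from Jensen's inequality.

\begin{lemma}\label{lem:depth}
For every potential and every $g\in V$ with $\|g\|_\infty\le1$,
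\[
\mu\big\{\omega:\ g\bullet(z(\omega)-\bar z)\ge-2/\sqrt\lambda\big\}\ge1/7 .
\]
\end{lemma}

\begin{proof}
Let $X(\omega)=\sqrt\lambda\,g\bullet z(\omega)$, a bounded random variable under $\mu$. The function
\[
\psi(\omega,x)=\min_z\big\{G(\omega,z)+|\sqrt\lambda\,g\bullet z-x|\big\}
\]
is jointly convex in $(\omega,x)$. We claim that
\begin{equation}\label{sandwich}
U(\omega)+|X(\omega)-x|-\tfrac12\ \le\ \psi(\omega,x)\ \le\ U(\omega)+|X(\omega)-x| .
\end{equation}
The upper bound comes from $z=z(\omega)$. For the lower bound, take any $z$ and put $\delta=\sqrt\lambda\|z-z(\omega)\|_V$. By strong convexity, the expression in braces is at least $U(\omega)+\delta^2/2+|X(\omega)-x|-\delta$, and $\delta^2/2-\delta\ge-1/2$.

Let $\xi$ be independent of $X$ with density $\frac12e^{-|x|}$, and let $f$ be the density of $Y=X+\xi$. By (F1), the function $\tilde f(x)=\frac1{2Z}\int e^{-\psi(\omega,x)}d\omega$ is log-concave. By \eqref{sandwich}, $f\le\tilde f\le e^{1/2}f$. Put $S(x)=\int_x^\infty f$ and $\tilde S(x)=\int_x^\infty\tilde f$. Then $\tilde S$ is log-concave by (F1), and $S(Y)$ is uniform on $(0,1)$. Jensen's inequality gives
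\[
\ln\tilde S(\E Y)\ge\E\ln\tilde S(Y)\ge\E\ln S(Y)=-1 .
\]
Since $\E Y=\E X$, we get $\Pr[Y\ge\E X]\ge e^{-3/2}$. Therefore
\[
\Pr[X\ge\E X-2]\ \ge\ e^{-3/2}-\Pr[\xi>2]\ =\ e^{-3/2}-\tfrac12e^{-2}\ >\ 1/7 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:progress}
If the algorithm completes $T$ iterations, then $\ln(Z_0/Z_T)\ge T/14$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:depth} to $G_{t-1}$ and $g_t$. As $2/\sqrt\lambda=\beta/4$, a set of $\mu_{t-1}$-measure at least $1/7$ satisfies $g_t\bullet(z(\omega)-z_t)\ge-\beta/4-\beta/25=-0.29\beta$. Take $\omega$ in this set and any $z$, and put $\delta=\|z-z(\omega)\|_V/\beta$. Then
\[
G_t(\omega,z)\ \ge\ U_{t-1}(\omega)+32\delta^2+0.71-\delta\ \ge\ U_{t-1}(\omega)+0.71-\tfrac1{128}\ \ge\ U_{t-1}(\omega)+\ln2 .
\]
For all other $\omega$ we have $U_t(\omega)\ge U_{t-1}(\omega)$. Hence $Z_t\le(1-\frac1{14})Z_{t-1}$.
\end{proof}

Say that $p^*\in\cD$ \emph{survives} $T$ iterations if the algorithm completes them and $g_t\bullet(z_t-p^*)\ge\beta$ for all $t\le T$. In that case $\ell_t(Pp^*)=0$ for all $t\le T$. We now construct potentials for which no point survives long.

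\medskip\noindent{\bf A potential for moderate accuracy.}
Let $\omega=q\in\cJ_0$, and define
\begin{equation}\label{pot1}
G_0(q,z)=\Tr q+\lambda\min\{H(p\|q):\ p\in\cD,\ Pp=z\}
\end{equation}
for $q\in\cK_0$ and $z\in P\cD$, with $G_0=+\infty$ elsewhere. This function is convex by Lemma~\ref{lem:H}(a). It is lower semicontinuous in $z$ because $\cD$ is compact. By Lemma~\ref{lem:H}(b) and $\|Px\|_V\le\|x\|_1$, it is $\lambda$-strongly convex in $z$, and $U_0(q)=\Tr q-\lambda\ln\Tr q$. So $G_0$ is a potential.

\begin{lemma}\label{lem:low}
If a point survives $T$ iterations under \eqref{pot1}, then
\[
T\le14\lambda\ln\big(3e(1+2\nu/\lambda)\big)=O\big(\gamma^{-2}\ln(2+\nu\gamma^2)\big).
\]
\end{lemma}

\begin{proof}
Let $p^*$ survive. Translate $q$ by $\lambda\Pi p^*$ and evaluate $G_T$ at $z=Pp^*$, where all the $\ell_t$ vanish. Lemma~\ref{lem:H}(d) gives, for $q\in\cK_0$,
\[
U_T(q+\lambda\Pi p^*)\ \le\ \Tr q+\lambda+\lambda\ln(3/\lambda)\ =\ U_0(q)+\lambda\ln(3e\Tr q/\lambda).
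\]
The translation preserves Lebesgue measure, so $Z_T\ge Z_0\,\E_{\mu_0}(3e\Tr q/\lambda)^{-\lambda}$. By (F3), $\E_{\mu_0}\Tr q=n_0+\lambda\le2\nu+\lambda$. Jensen's inequality yields $\ln(Z_0/Z_T)\le\lambda\ln(3e(1+2\nu/\lambda))$, and Lemma~\ref{lem:progress} finishes the proof.
\end{proof}

\medskip\noindent{\bf A potential for high accuracy.}
When $\gamma$ is small it is better to integrate over $z$ as well. Let $V_0=\{w\in V:\Tr w=0\}$, which has dimension $d-1$. The set $\cW=P(\cD-\cD)$ is a symmetric convex body in $V_0$. For $q\in\cK_0$ and $w\in\cW$, put
\[
J(q,w)=\min\{H(p_+\|q)+H(p_-\|q):\ p_\pm\in\cD,\ P(p_+-p_-)=w\}.
\]
By Lemma~\ref{lem:H}, $J$ is jointly convex, nonincreasing in $q$, and at least $-2\ln\Tr q$. As a function of $w$ it is even. It is also $\frac12$-strongly convex in $w$, because $\|x\|_1^2+\|x'\|_1^2\ge\frac12\|x-x'\|_V^2$.

Fix $\kappa\ge0$ and let $u=\id/r$. With $\omega=(q,w)\in\cJ_0\times V_0$, define
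\begin{equation}\label{pot2}
G_0(\omega,z)=\Tr q+\kappa J(q,w)\qquad\text{if }q\in\cK_0,\ w\in\cW,\ z=u+2w,
\end{equation}
and $G_0=+\infty$ otherwise. For each $\omega$, at most one $z$ has a finite value, so strong convexity in $z$ holds trivially. The lower bound on $J$ shows that $Z_0<\infty$. Hence $G_0$ is a potential.

\begin{lemma}\label{lem:high}
Take either $\kappa=0$ and $\sigma=2$, or $\kappa=d/\ln(6+6\nu/d)$ and $\sigma=\sqrt{2/\kappa}$. If a point survives $T$ iterations under \eqref{pot2}, then
\[
T\le28d\big(3+\ln(2+56\sigma/\beta)\big).
\]
\end{lemma}

\begin{proof}
We first show that $\E_{\mu_0}|g\bullet w|\le\sigma$ for every $g\in V$ with $\|g\|_\infty\le1$. For $\kappa=0$ this follows from $|g\bullet w|\le2$. For $\kappa>0$, condition on $q$, and assume that $g\bullet w$ does not vanish identically. The function $\kappa J(q,w)-\frac\kappa4(g\bullet w)^2$ is even and convex in $w$. By (F1), the density of $x=g\bullet w$ is $e^{-\kappa x^2/4}$ times an even log-concave factor. That factor is nonincreasing in $|x|$, so $\E x^2$ is at most the Gaussian value $2/\kappa$.

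Let $p^*$ survive. Put $w^*=P(p^*-u)\in\cW$ and $\theta=\min\{1,\beta/(28\sigma)\}$, and consider the affine map
\[
(q,w)\ \longmapsto\ (q',w')=\Big(q+d\,\Pi(p^*+u),\ \frac{w^*+\theta w}2\Big).
\]
It sends $\cK_0\times\cW$ into itself and has Jacobian $(\theta/2)^{d-1}$. Lemma~\ref{lem:H}(d) gives $J(q',w^*)\le2\ln(3/d)$. Evenness, convexity and monotonicity give $J(q',\theta w)\le J(q,w)$. Using convexity once more, and then $J(q,w)\ge-2\ln\Tr q$, we obtain
\[
J(q',w')\ \le\ \ln(3/d)+\tfrac12J(q,w)\ \le\ J(q,w)+\ln(3\Tr q/d).
\]
Moreover $u+2w'=Pp^*+\theta w$, so $\ell_t(u+2w')\le\theta|g_t\bullet w|/\beta$. Altogether,
\[
U_T(q',w')-U_0(q,w)\ \le\ 2d+\kappa\ln\frac{3\Tr q}d+\frac\theta\beta\sum_{t=1}^T|g_t\bullet w| .
\]
Since $J(sq,w)=J(q,w)-2\ln s$, fact (F3) gives $\E_{\mu_0}\Tr q=n_0+2\kappa\le2\nu+2d$. So the $\mu_0$-mean of the right-hand side is at most $2d+d+T/28$. Changing variables in $Z_T$ and applying Jensen's inequality,
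\[
\ln(Z_0/Z_T)\le d\ln(2/\theta)+3d+T/28 .
\]
Now use Lemma~\ref{lem:progress} and $2/\theta\le2+56\sigma/\beta$.
\end{proof}

With the potentials in place, we can state the main result.

\begin{theorem}\label{thm:main}
Consider a pair \eqref{scp} satisfying \eqref{ass}, an \ORA{} of width $\rho$, and $\alpha,\eps>0$ with $\gamma=\eps\alpha/(R\rho)\le1$. For one of the potentials above and some
\[
T=O\big(\TT(\nu,d,\gamma)\big),
\]
with $\TT$ as in \eqref{T}, the meta-algorithm makes at most $T$ calls and solves $\alpha$-FTP. That is, it either reports correctly that $\OPT>\alpha$, or outputs a dual feasible $\tilde y$ with $b^T\tilde y\le(1+\eps)\alpha$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:low} and~\ref{lem:high} provide three potentials, with survival bounds
\[
O\big(\gamma^{-2}\ln(2+\nu\gamma^2)\big),\qquad
O\big(d\ln(2/\gamma)\big),\qquad
O\Big(d\ln\Big(2+\frac{\ln(2+\nu/d)}{d\gamma^2}\Big)\Big).
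\]
Use the potential with the smallest bound, and let $T$ be the least integer exceeding that bound. If $\Lambda=d$ in \eqref{T}, the second bound is $O(\TT)$. Otherwise $\Lambda=\ln(2+\nu\gamma^2+\nu/d)$. Then the first bound is $O(\TT)$ when $\Lambda\le d\gamma^2$, and the third is $O(\TT)$ when $\Lambda>d\gamma^2$.

Every dual feasible point of value at most $\alpha$ satisfies the \ORA{}'s conditions for every $p\in\cD$. So a report that $\OPT>\alpha$ is correct.

Suppose now that all $T$ iterations are completed, and let $I$ be the set of those that called the \ORA{}. Assume that some $p^*\in\cD$ has $g_t\bullet p^*\le-\gamma$ for all $t\in I$. For $t\in I$ we have $g_t\bullet z_t\ge g_t\bullet p_t-\beta\ge-\beta$, and hence $g_t\bullet(z_t-p^*)\ge\beta$. For $t\notin I$ the same inequality holds by step 2. So $p^*$ survives, contradicting the choice of $T$.

It follows that $I\ne\emptyset$ and $\min_{p\in\cD}\max_{t\in I}g_t\bullet p\ge-\gamma$. By the minimax theorem, some convex combination of the $g_t$ with $t\in I$ has least eigenvalue at least $-\gamma$. Therefore
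\[
\textstyle\sum_ja_j\bar y_j-c\ \succeq_\cK\ -\gamma\rho\,\id\ =\ -\frac{\eps\alpha}R\,\id .
\]
By convexity, $\bar y\in\cC$ and $b^T\bar y\le\alpha$. By \eqref{ass}, adding $\eps\alpha/R$ to the last coordinate restores the constraint over $\cK$, keeps the point in $\cC$, and raises the objective by $\eps\alpha$.
\end{proof}

\medskip\noindent{\bf Remarks.}
When the algorithm stops early, it holds a query on which the \ORA{} found no point. This is the same certificate from which \cite{ZVTL} builds a primal solution. Their minimization variant is covered too: negate the $g_t$ of step 3 and the slack that defines $\bar y$, and subtract $\eps\alpha/R$ instead of adding it. Step 1 needs the center only to within $\gamma/50$, so it can be estimated by sampling from the log-concave measure $\mu_{t-1}$ \cite{LV}. The other steps are convex programs. We do not analyze the arithmetic cost.

\section{Lower bound}\label{sec:lower}

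We consider algorithms that know $\cK$, $a_1,\dots,a_m$, $b$ and $c$, and that learn about $\cC$ only through the \ORA{}. Both the algorithm of \cite{ZVTL} and ours are of this type. In this section $\gamma\le1/640$ and
\[
k=(640\gamma)^{-2}\ge1 .
\]

\medskip\noindent{\bf From trees to hard instances.}
Let $V\ni\id$ be a subspace of $\cJ$. A \emph{tree of depth $D$ in $V$} assigns a label $A_s\in V$ with $\|A_s\|_\infty\le1$ to each sign string $s$ of length less than $D$. It also assigns to each leaf $s\in\{\pm1\}^D$ a \emph{witness} $p_s\in\cD$ such that
\[
s_t\,A_{s_1\dots s_{t-1}}\bullet p_s\le-2\gamma\qquad(t=1,\dots,D).
\]

\begin{lemma}\label{lem:tree}
Suppose that $V$ contains a tree of depth $D$. A randomized algorithm that solves $\alpha$-FTP with probability at least $2/3$, for all instances with $a_j,c\in V$ and all \ORA{}s of width $\rho$, makes at least $D/6$ calls in the worst case.
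\end{lemma}

\begin{proof}
Let $a_1,\dots,a_{m-1}$ be a basis of $V$, and set $a_m=\id$, $b=(0,\dots,0,R)$ and $c=(\alpha/R)\id$. Draw a uniformly random leaf $s$, and put $g_t=s_tA_{s_1\dots s_{t-1}}$. According to an independent fair coin, let $\mathcal P$ be the convex hull of either $\{g_1,\dots,g_D\}$ or $\{g_1,\dots,g_D,0\}$. Define the polyhedron
\[
\textstyle\cC=\{y:\ \sum_{j<m}a_jy_j\in\rho\mathcal P,\ \ y_m\ge\alpha/R\}.
\]
Then \eqref{ass} holds with $\cK'$ an orthant. The dual optimum is attained, and strong duality holds because a large $y_m$ satisfies the constraint over $\cK$ strictly.

If $0$ was included, then $\OPT=\alpha$. Otherwise, the inner product of the constraint over $\cK$ with $p_s$ gives $y_m\ge\alpha/R+2\gamma\rho$, so $\OPT\ge(1+2\eps)\alpha$. A correct answer to $\alpha$-FTP therefore reveals the coin.

On input $p$, the \ORA{} finds the least $t$ with $g_t\bullet p\ge0$. It returns the point with $\sum_{j<m}a_jy_j=\rho g_t$ and $y_m=\alpha/R$. If there is no such $t$, call the query \emph{decisive}. On a decisive query the \ORA{} returns $(0,\dots,0,\alpha/R)$ if $0$ was included, and otherwise reports that no point exists. This is a valid \ORA{} of width $\rho$.

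Let $j$ be the largest index returned so far, with $j=0$ at the start and $j=D$ after a decisive query. Reveal $s_1,\dots,s_j$ to the algorithm. The remaining signs are still uniform. For any query $p$ and any $t>j$, the event $g_t\bullet p<0$ has probability at most $1/2$ given the earlier signs. So each call increases $j$ by at most $2$ in expectation, and $T$ calls include a decisive one with probability at most $2T/D$. Before a decisive query, the transcript is independent of the coin. The success probability is thus at most $1/2+T/D$.
\end{proof}

\medskip\noindent{\bf Splitting a product of blocks.}
A \emph{block} is a Euclidean space of dimension $n_i$ together with a convex body $B_i$ and a set of \emph{directions}. We use two kinds.
\begin{itemize}
\item In a \emph{ball block}, $B_i$ is the unit ball and the directions are the unit vectors.
\item A \emph{matrix block} is the space of real $s_i\times s_i$ matrices with inner product $\Tr(X^TW)/s_i$, so $n_i=s_i^2$. Here $B_i$ consists of the matrices of operator norm at most one, and the directions are the orthogonal matrices.
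\end{itemize}
Given blocks of total dimension $n$, we equip their direct sum with the inner product
\[
\langle X,W\rangle=\sum_i\frac{n_i}n\langle X_i,W_i\rangle .
\]
We put $B=\prod_iB_i$, and call $X$ a direction if every $X_i$ is one. Then $|\langle X,W\rangle|\le1$ for every direction $X$ and every $W\in B$.

\begin{lemma}\label{lem:split}
Let $1\le n\le k$ and $D(n)=\lceil\frac n4\log_2(4k/n)\rceil$. There is a complete binary tree of depth $D(n)$ with a direction $X$ and a threshold $\tau\in[-1,1]$ at each internal node, and a point $W\in B$ at each leaf, with the following property. If the path to the leaf $W$ leaves the node $(X,\tau)$ with sign $s$, then $s(\langle X,W\rangle-\tau)\le-4\gamma$.
\end{lemma}

\begin{proof}
We first check that $\operatorname{vol}B_i\ge(4\sqrt{n_i})^{-n_i}$ in the block's own inner product. The unit ball contains a cube of side $2/\sqrt{n_i}$. For a matrix block, take a matrix with independent centered Gaussian entries of standard deviation $\eta=1/(4\sqrt{s_i})$. Its expected operator norm is at most $2\eta\sqrt{s_i}=1/2$ \cite{DS}, so it lies in $B_i$ with probability at least $1/2$. Its density is at most $(\sqrt{2\pi}\,\eta)^{-n_i}$. Hence $B_i$ has volume at least $\eta^{n_i}$ in entrywise coordinates, and at least $(4s_i)^{-n_i}$ after normalization. Multiplying over the blocks gives $\operatorname{vol}B\ge(4\sqrt n)^{-n}$.

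Next, choose the $X_i$ independently and uniformly among the directions. Each has mean zero and satisfies $\E\langle X_i,W_i\rangle^2=\langle W_i,W_i\rangle/n_i$. Therefore $\E\langle X,W\rangle^2=\langle W,W\rangle/n$ for every $W$.

Now let $B'\subseteq B$ be a convex body of volume $v^n$ with $v\ge80\gamma$, and let $W$ be uniform on $B'$. Among distributions of a given total variance, an isotropic Gaussian has the largest entropy. So $\frac1n\Tr\operatorname{Cov}W\ge v^2/(2\pi e)$. By averaging over $X$, some direction makes the standard deviation of $\langle X,W\rangle$ at least $v/5$. By (F1) and (F2), the density of $\langle X,W\rangle$ is then at most $5/v$. Let $\tau$ be its median. Each of the two convex sets
\[
\{W\in B':\ s(\langle X,W\rangle-\tau)\le-4\gamma\},\qquad s=\pm1,
\]
contains a fraction at least $1/2-20\gamma/v\ge1/4$ of $B'$.

Split $B$ recursively in this way. At depth $t$ we have $v\ge4^{-t/n}/(4\sqrt n)$, which is at least $80\gamma$ for $t\le\frac n4\log_2(4k/n)$. So the splitting reaches depth $D(n)$, and we pick any point of each final set.
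\end{proof}

\medskip\noindent{\bf Building trees in the cone.}
The next lemma realizes these splittings in $\cJ$ and stacks $L$ of them. In part (c), each stage is built inside a subspace that depends on the outcomes of the earlier stages. This is where the squared ranks enter.

\begin{lemma}\label{lem:build}
Let $1\le n\le k$ and $L\ge1$ be integers. In each of the following cases, some subspace $V\ni\id$ contains a tree of depth $L\,D(n)$.
\begin{enumerate}
\item[(a)] $n2^L\le r$. Here $\dim V\le nL+1$.
\item[(b)] $L=1$ and $n\le\sum_{i:r_i=2}(\dim\cJ_i-1)$. Here $\dim V\le n+1$.
\item[(c)] $n=\sum_is_i^2$ for integers $0\le s_i\le r_i/3^L$. Here $\dim V\le9^Ln+1$, and $\dim V\le n+1$ if $L=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $n$ ball blocks of dimension one. Take distinct members $f_{i,x}$ of a Jordan frame, indexed by $i\in[n]$ and $x\in\{\pm1\}^L$, and put
\[
O_l(X)=\sum_{i,x}X_i\,x_l\,f_{i,x},\qquad
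p(W^1,\dots,W^L)=\frac1n\sum_{i,x}\Big(\prod_{l=1}^L\frac{1+x_lW_i^l}2\Big)f_{i,x}.
\]
For a direction $X$ and $W^1,\dots,W^L\in B$, we have $\|O_l(X)\|_\infty\le1$, $p\in\cD$ and $O_l(X)\bullet p=\langle X,W^l\rangle$. Stack $L$ layers of the tree of Lemma~\ref{lem:split}, and label a node $(X,\tau)$ in layer $l$ by $(O_l(X)-\tau\id)/2$. A path through the leaves $W^1,\dots,W^L$ of the layers has the witness $p(W^1,\dots,W^L)$.

(b) As ball blocks, use subspaces of total dimension $n$ of the traceless parts of the rank-two factors. Put $O(X)=\bigoplus_iX_i$ and $p(W)=\bigoplus_i\frac{n_i}{2n}(\id_i+W_i)$. Again $\|O(X)\|_\infty\le1$, $p(W)\in\cD$ and $O(X)\bullet p(W)=\langle X,W\rangle$. Conclude as in (a).

(c) Use matrix blocks of the sizes $s_i\ge1$. For $0\le l\le L$, let $\cS_l$ be the direct sum over $i$ of the real symmetric matrices on $(\R^3)^{\otimes l}\otimes\R^{s_i}$. Padding with zeros embeds $\cS_L$ in $\cJ$, preserving inner products and nonzero eigenvalues. Call a positive semidefinite $p\in\cS_l$ \emph{balanced} if the partial trace of each $p_i$ over $(\R^3)^{\otimes l}$ equals $(s_i/n)I$. A balanced element has trace one.

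We show by induction that $\cS_l$ contains a tree of depth $l\,D(n)$ with balanced witnesses. For $l=0$ this is a single leaf. Let $l\ge1$, let $X$ be a direction, and let $W\in B$. From a singular value decomposition $W_i=Y\Sigma Y'^T$, define $C_i=Y(I-\Sigma^2)^{1/2}Y'^T$. Then
\[
W_i^TW_i+C_i^TC_i=W_iW_i^T+C_iC_i^T=I .
\]
With the leading identity acting on $(\R^3)^{\otimes(l-1)}$, put
\[
O(X)=\bigoplus_iI\otimes\begin{pmatrix}0&X_i^T&0\\X_i&0&0\\0&0&0\end{pmatrix},
\qquad
Q_W=\bigoplus_iI\otimes\frac1{\sqrt2}\begin{pmatrix}I\\W_i\\C_i\end{pmatrix}.
\]
Then $\|O(X)\|_\infty\le1$ and $Q_W^TQ_W=I$. If $p\in\cS_{l-1}$ is balanced, so is $Q_WpQ_W^T$, because its $i$-th partial trace is
\[
\frac{s_i}{2n}\big(I+W_iW_i^T+C_iC_i^T\big)=\frac{s_i}nI .
\]
Also $Q_W^TO(X)Q_W=\bigoplus_iI\otimes\frac12(X_i^TW_i+W_i^TX_i)$. Hence, for \emph{every} balanced $p\in\cS_{l-1}$,
\begin{equation}\label{invariant}
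O(X)\bullet Q_WpQ_W^T=\sum_i\frac{s_i}n\Tr(X_i^TW_i)=\langle X,W\rangle .
\end{equation}

Start with the tree of Lemma~\ref{lem:split}, labeled by $(O(X)-\tau I)/2$. At each leaf $W$, attach the tree for $\cS_{l-1}$, with the map $A\mapsto Q_WAQ_W^T$ applied to all its labels and witnesses. This map preserves $\|\cdot\|_\infty$ and inner products, so the inequalities in the attached part still hold. The inequalities in the top part hold by \eqref{invariant}. This completes the induction.

Finally, $\dim(\cS_L+\R\id)\le9^Ln+1$. If $L=1$, we may use the labels $(O(X)-\tau\id)/2$, which lie in a space of dimension $n+1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\cK$ be any symmetric cone, let $2\le d\le N$, and let $\gamma=\eps\alpha/(R\rho)\le1/640$. There is a subspace $V\ni\id$ of dimension $d$ such that solving $\alpha$-FTP with probability at least $2/3$, for all instances with $a_j,c\in V$ and all \ORA{}s of width $\rho$, requires
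\[
\Omega\big(\TT(\min\{\nu,r+d\},d,\gamma)\big)
\]
calls in the worst case.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tree}, it suffices to find a tree of that depth in a subspace of dimension at most $d$, which we can then enlarge. Let $h=\min\{\lfloor k\rfloor,d-1\}$. For $x\ge1$, write $\TT_x=\TT(x,d,\gamma)$ and $\Lambda_x=\min\{d,\ln(2+x/h)\}$. Then
\[
\TT_x=\Theta\big(d\ln(1+k\Lambda_x/d)\big).
\]
Let $\nu'=\min\{\nu,d-1\}$. Since $\min\{\nu,r+d\}\le3\max\{r,\nu'\}$, it is enough to reach the depths $\Omega(\TT_r)$ and $\Omega(\TT_{\nu'})$ separately.

We use two observations. First,
\begin{equation}\label{Dn}
D(n)=\Omega\big(x\ln(1+k/x)\big)\qquad\text{if }n\le\min\{k,x\}\text{ and }n=\Omega(\min\{k,x\}).
\end{equation}
Second, raising one $s_i$ by one multiplies a positive sum $\sum_is_i^2$ by at most four. So if the largest $n$ allowed in Lemma~\ref{lem:build}(c) is at least $h$, then some allowed $n$ lies in $[h/4,h]$.

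\emph{One stage.} The factors of rank one, those of rank two, or those of rank at least three account for at least $N/3$ of the dimension. Apply the corresponding part of Lemma~\ref{lem:build} with $L=1$. Its rank or dimension condition allows values of $n$ up to $\Omega(N)$. For (a) this uses $r\ge2$, and for (c) it uses $\lfloor r_i/3\rfloor\ge r_i/5$. So we can choose $n\le h$ with $n=\Omega(h)$. By \eqref{Dn}, the depth is $\Omega(d\ln(1+k/d))$. This is $\Omega(\TT_x)$ whenever $x<72h$.

\emph{The bound $\TT_r$ when $r\ge72h$.} Put
\[
L=\min\{d-1,\lfloor\log_2(r/h)\rfloor\}=\Theta(\Lambda_r),\qquad
n=\min\{\lfloor k\rfloor,\lfloor(d-1)/L\rfloor\}.
\]
Then $1\le n\le h$, $n2^L\le r$ and $nL+1\le d$. Part (a), together with \eqref{Dn} for $x=d/L$, gives depth $\Omega(d\ln(1+kL/d))=\Omega(\TT_r)$.

\emph{The bound $\TT_{\nu'}$ when $\nu'\ge72h$.} Here $h=\lfloor k\rfloor$. Put $L=\lfloor\log_9(\nu'/(8h))\rfloor\ge1$, so that $\TT_{\nu'}=O(hL)$ and $8h\,9^L\le\min\{\nu,d-1\}$. If the factors with $r_i<3^L$ contribute at least $\nu/2$ to $\nu$, then $r\ge\nu/(2\cdot3^L)\ge h2^L$, and part (a) applies with $n=h$. Otherwise
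\[
\sum_i\lfloor r_i/3^L\rfloor^2\ \ge\ \frac{\nu}{8\cdot9^L}\ \ge\ h,
\]
and part (c) applies with some $n\in[h/4,h]$. In both cases $\dim V\le9^Lh+1\le d$ and the depth is $\Omega(hL)$.
\end{proof}

\section{Applications}\label{sec:app}

Let $\gamma\le1/640$ and $N\ge2$. Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to a constant whenever $\nu=O(r+d)$. Since $\nu\le2N$, this holds for every cone when $d=N$. Evaluating \eqref{T}, the worst-case number of calls over all programs on $\cK$ is
\[
\Theta\big(\gamma^{-2}\ln(2+\nu\gamma^2)\big)\quad\text{if }\gamma^{-2}\le N,
\qquad
\Theta\Big(N\ln\Big(1+\frac1{N\gamma^2}\Big)\Big)\quad\text{if }\gamma^{-2}\ge N .
\]

\subsection{Linear and second-order cone programs}

If all factors have rank at most two, then $\nu\le2r$. The complexity is therefore $\Theta(\TT(r,d,\gamma))$ for every $d\ge2$. In particular it is $\Theta(\gamma^{-2})$ throughout the range $r\le\gamma^{-2}\le d$. In that range both earlier bounds are $\Omega(\gamma^{-2}\ln r)$.

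The two applications in \cite{ZVTL} are of this kind. For the smallest sphere enclosing $n$ spheres, their \ORA{} has $\gamma=\Theta(\eps)$. The number of calls per test thus falls from $O(\eps^{-2}\ln n)$ to $O(\eps^{-2}\ln(2+n\eps^2))$. For the support vector machine on $n$ points, $\ln n$ likewise becomes $\ln(2+n\gamma^2)$. We claim no better running time for either problem.

\subsection{Semidefinite programs}

For $r\times r$ matrices we have $\nu=r^2$. At $\gamma=1/r$ the worst-case complexity is $\Theta(r^2)$, while both earlier bounds give $r^2\ln r$. At $\gamma=r^{-1/2}$ it is $\Theta(r\ln r)$, against $\Theta(r)$ for the orthant of the same rank. So SDPs can require asymptotically more calls than LPs of equal rank. If the SDP has only $m=O(r)$ constraints, Theorem~\ref{thm:main} gives $O(r\ln\ln r)$ calls at $\gamma=r^{-1/2}$, against the earlier $O(r\ln r)$.

\section{Concluding remark}

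We have determined, up to an absolute constant, the worst-case number of \ORA{} calls in the primal-dual framework for each symmetric cone. Two questions remain open. The first concerns cones with large matrix factors and a restricted number of constraints. When $\nu\gg r+d$ and $\min\{d,\gamma^{-2}\}\ge(r+d)^{1-o(1)}$, our two bounds can differ by a logarithmic factor, and we do not know whether $\nu$ can be replaced by $\min\{\nu,r+d\}$ in Theorem~\ref{thm:main}. The second is whether the optimal count can be reached with iterations as cheap as those of multiplicative weights.

\end{document}
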